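\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\gossip}{$\mathcal{GOSSIP}$}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Board}{\textsc{Board}}
\newcommand{\Coin}{\textsc{Coin}}
\newcommand{\Count}{\textsc{Count}}

\title{\textbf{Rational Fair Consensus in the Anonymous \gossip\ Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{rational fair consensus problem}, $n$ selfish agents must agree on a color. Each color must win with probability equal to its share of the non-faulty agents, and no coalition should profit by deviating. Clementi, Gual\`a, Proietti and Scornavacca solved the problem by gossip for coalitions of size $o(n/\log n)$. Their protocol needs unforgeable IDs and the ability to contact a chosen agent.

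We ask whether identities are needed, and show that they are not. We use the synchronous \emph{anonymous} \gossip\ model. Agents know $n$, each pull request reaches a uniformly random agent, and any fixed fraction $\alpha<1$ of the agents may be permanently faulty. The coalition is fixed in advance and computationally unbounded. It reads the contents of all messages, but it cannot choose partners or tell honest agents apart.

Suppose that failure is worse than losing by some constant $\chi>0$. For any fixed $\eta>0$, we give a protocol with $O(\log^4 n)$ rounds and $O(\log^2 n)$-bit messages that is an $\varepsilon$-strong equilibrium against coalitions of up to a $1/2-\eta$ fraction of the non-faulty agents. Here $\varepsilon=O(\sqrt{\log n/n})$, and without faults $\varepsilon$ can be any inverse polynomial. A second polylogarithmic protocol also covers $\chi=0$, with $\varepsilon=O(t\log^3 n/n)$ against coalitions of size $t$.
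\end{abstract}

\section{Introduction}

A protocol for selfish agents must solve its task and leave the agents no reason to run anything else. \emph{Rational fair consensus} \cite{HV16} is a basic problem of this kind. Every agent supports a color, and the system must agree on a color drawn in proportion to its support. An agent likes its own color best and a failed protocol least. A protocol is a \emph{$t$-strong equilibrium} if no coalition of at most $t$ agents has a deviation that benefits all its members. Fair leader election is the case in which all colors differ.

The early protocols for these tasks on complete networks use all-to-all communication \cite{ADH13,AGLS14,HV16}. Clementi, Gual\`a, Proietti and Scornavacca \cite{CGPS17} showed that the \gossip\ model, with one push or pull per agent per round, is enough. Their protocol takes $O(\log n)$ rounds, uses $O(\log^2 n)$-bit messages and tolerates a constant fraction of permanent faults. It is, with high probability (w.h.p.), a $t$-strong equilibrium for $t=o(n/\log n)$. Later work treats asynchronous rings \cite{YM18}, fast cryptographic leader election over a broadcast channel \cite{CCWS21,KMSW22}, and secure computation with abort over few links \cite{BBKMP24}.

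All these works assume identities. In \cite{CGPS17}, an agent commits to votes for named agents and pushes the votes to them. The winner's labelled votes are then checked against labelled commitments. In contrast, much of the interest in gossip comes from systems whose agents have no names and meet at random \cite{AAE08,DGMSS11}. This suggests the following question.

\begin{quote}
\emph{Is rational fair consensus possible if an agent can neither choose nor recognize the agent it talks to?}
\end{quote}

The natural anonymous protocols fail against a single deviator. The voter model is fair \cite{HP01}, but an agent that never changes color always wins it. An election by random priorities is won by whoever claims the best priority. Certificates are of no immediate help, since a cheater can invent its witnesses, as in the Sybil attack \cite{Dou02}.

Faults make this worse, because the number of participants is then known only up to a constant factor. In a model with fixed links, Afek, Rafaeli and Sulamy \cite{ARS17} show that fake identities rule out an exact equilibrium for leader election unless that number is known to within one.

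Anonymous protocols have been studied against Byzantine agents. Simple dynamics tolerate about $\sqrt n$ of them \cite{AAE08,DGMSS11}. Busch and Kowalski \cite{BK21} compute the majority despite linearly many, given a sufficient initial gap. These adversaries cannot be deterred by failure, and the protocols do not aim at proportional fairness. We know of no earlier equilibrium for fair consensus in anonymous gossip, even for $t=1$.

\smallskip\noindent
\textbf{Our contribution.}
We answer the question positively for synchronous agents that know $n$, of which at most $\alpha n$ are permanently faulty, for any constant $\alpha<1$. As in \cite{CGPS17}, an agent gets $1$ if its color wins, $0$ if another color wins, and $-\chi$ on failure. We give two protocols, both with messages and memory of $O(\log^2 n)$ bits.

\begin{itemize}[leftmargin=*]
\item For constants $\chi>0$ and $\eta>0$, protocol $\cP$ runs in $O(\log^4 n)$ rounds. In every coalition of at most a $1/2-\eta$ fraction of the active agents, some member gains at most $O(\sqrt{\log n/n})$. Without faults, this gain can be made any inverse polynomial, so it is small even compared with the share $1/n$ of one agent (Theorem~\ref{thm:main}).
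\item For every constant $\chi\ge0$, protocol $\cQ$ runs in $O(\log^4 n\log\log n)$ rounds. In every coalition of size $t$, some member gains at most $O(t\log^3 n/n)$ (Theorem~\ref{thm:small}).
\end{itemize}

In the terminology of \cite{CGPS17}, these are whp $t$-strong equilibria for linear $t$ when $\chi>0$, and for $t=n^{1-\Omega(1)}$ when $\chi=0$. The coalition may read every message and may answer last in every round. Anonymity restricts the coalition as well, and we use this. So our model is incomparable with the labelled one. Our protocols are also slower than that of \cite{CGPS17}.

Protocol $\cP$ rests on two ideas. First, an agent takes as many lottery tickets as the number of pulls it needs to get an answer. The total is then close to $n$ whatever the number of faults, which leaves almost no room for fake tickets. Second, nobody ever verifies this total. The tickets are counted by a procedure that the coalition may control completely, but the draw itself is a spot check of the counts. An understated count costs more in failures than it earns in wins.

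The other tools are borrowed.
\begin{itemize}[leftmargin=*]
\item Flooding followed by comparison is broadcast with abort \cite{GL05}, in the gossip form of \cite{CGPS17,BBKMP24}. The latter paper also uses a self-elected committee.
\item Obtaining secret keys from anonymous messages is due to Alpern and Schneider \cite{AS83}; see also \cite{IKOS06}.
\item The coin uses Shamir's secret sharing \cite{Sha79}, as in \cite{ADH13}.
\item The counting procedure is a pull version of Push-Sum \cite{KDG03}.
\item Random descents through claimed values appear in interactive sampling \cite{GVW02} and in rational proofs \cite{AM13}.
\end{itemize}

\section{Preliminaries}

There are $n$ agents. They run the same program, know $n$, share a round counter and have private random bits. A set $\sA$ of $a\ge(1-\alpha)n$ agents is \emph{active}, and the others are silent throughout. The set $\sA$ is arbitrary and unknown to the program. Each $u\in\sA$ supports a color $c_u$, which we assume fits in $O(\log^2 n)$ bits. For a set $S$ of colors, $\rho(S)$ is the fraction of active agents whose color is in $S$.

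In each round of the \emph{anonymous} \gossip\ model, every active agent may issue one \emph{pull request}. The request has no content. It is delivered to an agent chosen independently and uniformly among all $n$, possibly the requester itself. An active agent receives its requests in random order and may answer each of them. Neither side learns who the other is. As in \cite{CGPS17}, an agent notices the requests that it receives.

An agent \emph{aborts} by outputting $\bot$ and falling silent. The outcome $\out$ is the color $c$ if all active agents output $c$, and is $\bot$ otherwise. A protocol achieves \emph{fair consensus} w.h.p.\ if, conditioned on an event of probability $1-n^{-\Omega(1)}$, each color $c$ is the outcome with probability $\rho(c)$.

\smallskip\noindent
\textbf{Non-cooperative setting.}
Agent $u$ has utility $1$ if $\out=c_u$, utility $-\chi$ if $\out=\bot$, and utility $0$ otherwise, where $\chi\ge0$ is a constant. A \emph{coalition} is a nonempty set $C\subseteq\sA$ fixed before the execution. The agents of $H=\sA\setminus C$ are \emph{honest} and follow the protocol.

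The coalition acts as one computationally unbounded player that knows $\sA$ and all the colors. In each round, before answering any request, it sees:
\begin{itemize}[leftmargin=*]
\item the multiset of all answers given by honest agents in that round;
\item the result of each of its own requests, which is an honest answer, silence, or the name of the member reached;
\item the number of honest requests received by each of its members.
\end{itemize}
It may skip its own requests, and may ignore or answer each incoming request as it likes. It cannot choose where a request goes, and it is not told which honest agent sent or received a message. Our bounds are linear in the outcome probabilities, so in proving them we may fix the coalition's random bits.

\begin{definition}
A protocol is an \emph{$\varepsilon$-$t$-strong equilibrium} if the following holds for every $\sA$, every color configuration, every coalition of size at most $t$ and every deviation. Some member of the coalition has expected utility at most $\varepsilon$ above its expected utility when everybody follows the protocol.
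\end{definition}

\section{An Anonymous Protocol for Rational Fair Consensus}

Fix constants $\alpha\in[0,1)$, $\eta\in(0,1/2)$ and $r\ge1$. Let $\gamma=\gamma(\alpha,\eta,r)$ be a large constant. Throughout, $n$ is sufficiently large. The protocol has a parameter $K$, a power of two with $1\le K\le n$. We use the following notation.
\begin{itemize}[leftmargin=*]
\item $L$ is the power of two in $[\gamma\log n,2\gamma\log n)$. A \emph{fresh string} is a new uniformly random string of $L$ bits.
\item $\F$ is the field with $2^b=2L$ elements, viewed as $b$-bit strings.
\item $M=2^D$ is the power of two in $[2n/L,4n/L)$. The \emph{cell} of a string is its prefix of length $D$.
\item $\Delta=\lceil\sqrt{nL}\rceil$ if $\alpha>0$, and $\Delta=0$ if $\alpha=0$. We set $N=n+\Delta$.
\end{itemize}
An event is \emph{negligible} if its probability is at most $n^{O(1)}e^{-\Omega(L)}$, with hidden constants depending only on $\alpha$ and $\eta$. A union of $n^{O(1)}$ such events has probability at most $n^{-r}$ once $\gamma$ is large.

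\medskip\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Algorithm 1: Protocol $\cP$.}
An agent aborts if it receives a message that does not have the form prescribed for the round. Silence is not a message.

\smallskip\noindent\textsc{Tickets.}
For $L$ rounds, pull, and answer all requests with a fixed symbol. Let $G_u$ be the first round in which $u$ gets an answer, and abort if there is none. Agent $u$ draws $G_u$ fresh strings, its \emph{tickets}.

\smallskip\noindent\textsc{Committee.}
With probability $G_uL/n$, agent $u$ \emph{volunteers} by posting a fresh string in $\Board(\lfloor(1+\eta)L\rfloor)$. Abort if the board is empty. The strings on the board, in increasing order, are the \emph{seats} $1,\dots,k$. A volunteer \emph{holds} the seat that it posted.

\smallskip\noindent\textsc{Lottery.}
Repeat the following \emph{trial} until a ticket wins. Abort if $KL$ trials produce no winner.
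\begin{enumerate}[leftmargin=*]
\item Let $v$ be the empty string, and let the \emph{claim} be $w:=N$.
\item While $|v|<D$, do the following.
\begin{enumerate}
\item Let $j=\min\{b,D-|v|\}$. Run $\Count(v,j)$ to get nonnegative integers $w_s$, for $s\in\{0,1\}^j$. Abort if $\sum_s w_s>w$.
\item Let $s$ be the first $j$ bits of a new \Coin. Set $v:=vs$ and $w:=w_s$.
\end{enumerate}
\item Post all own tickets of cell $v$ in $\Board(L)$. Let $y$ be the number of tickets on the board. Abort if $y>w$.
\item Draw $J\in\{1,\dots,KL\}$ from the bits of $\lceil\log_2(KL)/b\rceil$ calls of \Coin. If $J\le y$, the $J$-th smallest ticket on the board wins.
\end{enumerate}

\noindent\textsc{Announcement.}
The owner of the winning ticket posts its color in $\Board(1)$. Output the color on the board, and abort if there is none.

\noindent\rule{\textwidth}{0.4pt}

\medskip\noindent
\textbf{Informal description of the protocol.}
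A request reaches an active agent with probability $a/n$. So each agent takes $n/a$ tickets on average, and there are about $n$ tickets in all. For the same reason there are about $L$ volunteers, and the limit on the board leaves the honest ones in the majority. They use this majority to produce unbiased coins.

A trial walks to a uniformly random cell. The claims start at $N$ and are split before each step is known, so the final claim is at most $N/M$ on average. To make room for extra tickets in some cells, the coalition must therefore understate others. An extra ticket in the opened cell wins with probability only $1/(KL)$, while opening a cell with more honest tickets than claimed causes failure for certain.

We now define the three procedures.

\smallskip\noindent
-- $\Board(B)$. Each agent enters with a set of \emph{posts}, usually empty. For $L$ rounds it pulls, answers every request with its current set, and adds to its set the posts that it receives. It aborts if its set ever has more than $B$ elements. For $L$ further rounds it keeps the set fixed, pulls and answers as before, and aborts if it receives a set different from its own. The final set is the \emph{board}.

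\smallskip\noindent
-- $\Count(v,j)$. Each agent starts with a vector that gives, for each $s\in\{0,1\}^j$, the number of its tickets with prefix $vs$. It also has a \emph{weight}, which is $1$ for the holder of seat $1$ and $0$ for the others. For $L$ rounds every agent pulls. An agent that receives exactly one request gives the requester half of the vector and weight it had at the start of the round. Agents add what they receive to what they keep.

Then each agent of weight at least $1/n$ divides its vector by its weight, rounds to the nearest integers, and posts the result in $\Board(1)$. The procedure returns the vector on the board, and agents abort if there is none. Numbers are nonnegative, with $L$ bits on each side of the binary point. An agent aborts if this does not suffice.

\smallskip\noindent
-- \Coin. Let $d=\lfloor(k-1)/2\rfloor$, and fix distinct nonzero $e_1,\dots,e_k\in\F$. Split the pairs $\{i,j\}$ of distinct seats into $k$ matchings according to $i+j\bmod k$. Every call below is $\Board(k)$.
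\begin{enumerate}[leftmargin=*]
\item \emph{Keys.} Make $2b$ calls for each matching. In each call, for each pair $\{i,j\}$ of the matching, both holders post $(\{i,j\},z)$, each with its own fresh string $z$. Abort unless the board has exactly two posts per pair. The next key bit of the pair is $1$ if the holder of $\min\{i,j\}$ posted the smaller string, and $0$ otherwise. Each holder can compute it from its own string and the board. This gives two keys $\kappa_{ij},\kappa_{ji}\in\F$.
\item \emph{Dealing.} The holder of $i$ draws a uniform polynomial $f_i$ over $\F$ of degree at most $d$. Make one call for each matching. In it the holder of $i$, if matched with $j$, posts $(i,j,f_i(e_j)+\kappa_{ij})$. Abort unless there is exactly one post per ordered pair.
\item \emph{Opening.} The holder of $j$ subtracts the keys from the values addressed to it. It adds the results to $f_j(e_j)$, obtaining $\sigma_j$, and posts $(j,\sigma_j)$ in one final call. Abort unless there is exactly one post per seat and the points $(e_j,\sigma_j)$ lie on a polynomial of degree at most $d$. Return the value of this polynomial at $0$.
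\end{enumerate}

\subsection{Analysis in the cooperative setting}

Here all active agents follow $\cP$.

\begin{definition}
A cooperative execution is \emph{good} if the following hold.
\begin{enumerate}[leftmargin=*]
\item Nobody aborts in \textsc{Tickets}. There are at most $N$ tickets, and at most $L$ in each cell.
\item All fresh strings are distinct, and the number of volunteers is between $1$ and $(1+\eta)L$.
\item In every call of \Board, every post reaches every active agent within the first $L$ rounds.
\item In every call of \Count, the posted vectors are the true counts.
\item Some trial has a winner.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
A cooperative execution is good with probability at least $1-n^{-r}$.
\end{lemma}

\begin{proof}
We show that each possible first violation is negligible.

1) Before truncation at $L$, the $G_u$ are independent geometric variables of mean $n/a$. Each exceeds $L$ with probability at most $\alpha^L$. Their sum has mean $n$, and it exceeds $N$ with negligible probability by Lemma~\ref{lem:tails}. If $\alpha=0$, the sum equals $n$. Given the sum, the number of tickets in a cell is binomial with mean at most $N/M\le 3L/4$, and Chernoff's bound applies.

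2) There are $n^{O(1)}$ fresh strings, and two of them coincide with probability $2^{-L}$. With untruncated $G_u$, agents volunteer independently with probability $\E\min\{1,G_uL/n\}=(1-o(1))L/a$. Chernoff's bound applies again.

3) This is Lemma~\ref{lem:spread} with $U=\sA$.

4) The procedure conserves totals, and $L$ halvings need only $L$ fractional bits. Fix a coordinate, with true count $X\le N$. Let $z_u$ be the entry of agent $u$ minus $X$ times its weight. Then $\sum_u z_u=0$ at all times, and initially $\|z\|_2\le2N$.

In a given round, write $u'\to u$ if $u'\ne u$ gives half of its holdings to $u$. Let $I_u$ indicate that $u$ gives half to another agent. Each agent receives from at most one agent, so the new vector $z'$ satisfies
\[
\|z'\|_2^2=\sum_u\Bigl(1-\frac{I_u}{2}\Bigr)z_u^2+\sum_{u\ne u'}\Bigl(1-\frac{I_u}{2}\Bigr)\mathbf 1[u'\to u]\,z_uz_{u'} .
\]
By symmetry, all coefficients of the second sum have the same expectation $\lambda\ge0$. That sum therefore has expectation $\lambda\sum_{u\ne u'}z_uz_{u'}=-\lambda\|z\|_2^2\le0$. Moreover,
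\[
\E I_u=\frac{a-1}{n}\Bigl(1-\frac1n\Bigr)^{a-1}\ge\frac{1-\alpha}{3}.
\]
So $\E\|z\|_2^2$ shrinks by a constant factor in each round. By Markov's inequality, $\|z\|_2<1/(2n)$ after $L$ rounds, except with negligible probability. Then every agent of weight at least $1/n$ rounds to $X$. Such an agent exists because the weights sum to $1$.

5) While 1--4 hold, no test in a trial fails, and each \Coin\ returns the fresh uniform value $\sum_i f_i(0)$. With these values, each ticket wins a trial with probability $1/(MKL)\ge1/(4nK)$. There are at least $a$ tickets, so $KL$ trials have no winner with probability at most $e^{-(1-\alpha)L/4}$.
\end{proof}

\begin{theorem}\label{thm:coop}
With at most $\alpha n$ faulty agents, $\cP$ runs in $O(K\log^4 n)$ rounds, with messages and memory of $O(\log^2 n)$ bits. If all active agents follow it then, conditioned on an event of probability at least $1-n^{-r}$, each color $c$ wins with probability exactly $\rho(c)$.
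\end{theorem}

\begin{proof}
In a good execution the winning ticket has one owner, and everybody outputs the owner's color. Neither goodness nor the identity of the owner depends on the colors. Permuting the active agents preserves probabilities and goodness. Hence, conditioned on goodness, the owner is uniform in $\sA$.

A \Coin\ makes $O(bL)$ calls of \Board, so it takes $O(bL^2)$ rounds. A trial makes $O((\log n)/b)$ calls of \Coin\ and \Count, and there are at most $KL$ trials. Every message and every agent's state consists of $O(L)$ items of $O(L)$ bits, together with $O(1)$ colors.
\end{proof}

\subsection{Analysis in the presence of a coalition}

Fix a coalition $C$ with $|C|\le(1/2-\eta)a$, and fix its deviation. Let $S$ be the set of colors supported in $C$, and write $\rho=\rho(S)$. Let $T$ be the set of active agents whose colors are outside $S$. Then $T\subseteq H$ and $|T|=(1-\rho)a$.

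For $u\in H$, let $G_u^*$ be the index of the first request of $u$ that lands in $\sA$. If necessary, extend its $L$ requests by imaginary ones. The $G_u^*$ are independent geometric variables of mean $n/a$, and the coalition has no influence on them. Faulty agents never answer, so $G_u\ge G_u^*$ unless $u$ aborts. We regard the tickets of $u$ as drawn in advance, and call the first $G_u^*$ of them \emph{protected}.

\begin{definition}
An \emph{accident} is one of the following events, occurring while no honest agent has aborted.
\begin{enumerate}[leftmargin=*]
\item After \textsc{Tickets}, two protected tickets are equal, or some cell has more than $L$ protected tickets, or $T$ owns fewer than $(1-\rho)n-\Delta$ protected tickets.
\item At most $(1+\eta)L/2$ honest agents volunteer.
\item Two honest agents draw the same string in \textsc{Committee}, or in one call of the key stage of \Coin.
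\item A call of \Board\ ends, and the honest agents do not all hold the same set containing all honest posts.
\end{enumerate}
An execution is \emph{good} if it has no accident. It \emph{stops} at the end of the first call or step in which an honest agent aborts or an accident occurs.
\end{definition}

Stopping is only a device of the analysis. Until the execution stops, the honest agents agree on all boards, and hence on all decisions. Once the committee is formed, more than half of its seats are held by honest agents, no agent holding two.

\begin{lemma}\label{lem:good2}
For every deviation, the execution is good with probability at least $1-n^{-r}$.
\end{lemma}

\begin{proof}
Accidents 1 and 3 are negligible by the computations in Lemma~\ref{lem:good}, applied to the $G_u^*$ over $H$ and over $T$. Note that $\sum_{u\in T}G^*_u$ has mean $(1-\rho)n$.

For accident 2, let $u$ volunteer when a uniform number in $[0,1]$ is at most $G_uL/n$. The volunteers include every honest $u$ whose number is at most $G_u^*L/n$. The count of these is binomial with mean at least $(1-o(1))(1/2+\eta)L$, and Chernoff's bound applies.

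For accident 4, apply Lemma~\ref{lem:spread} with $U=H$ to each half of the call. The event in that lemma depends only on where honest requests land. Suppose that it holds in both halves and that no honest agent aborts. In the first half, every honest post reaches every honest agent. In the second half, any two honest agents are joined by a chain of successful comparisons, so their sets are equal.
\end{proof}

The \emph{record} of a call of \Board\ has three parts: the multiset of the honest agents' initial sets, everything that the coalition sees during the call, and the multiset of the honest agents' final states (a set, or $\bot$). The record determines whether the execution stops at this call and, if it does not, the board.

\begin{lemma}\label{lem:anon}
Condition on the whole history before a call of \Board, including all private data, and suppose that the execution has not stopped. The distribution of the record depends only on the earlier boards, the coalition's earlier view, and the multiset of the honest initial sets.
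\end{lemma}

\begin{proof}
During the call, an honest agent uses no private data other than its set. Two assignments of initial sets with the same multiset differ by a permutation of $H$. Apply this permutation to both ends of every request in the call. This preserves the distribution of the requests. By induction on the rounds, it permutes the honest states and leaves the coalition's view and actions unchanged.
\end{proof}

The next lemma says that the coalition can veto a coin but cannot otherwise change it.

\begin{lemma}\label{lem:coin}
Condition on the whole history before a call of \Coin, and suppose that the execution has not stopped. There is a uniform random variable $\xi\in\F$ such that the execution stops during the call or all honest agents return $\xi$.
\end{lemma}

\begin{proof}
Let $I$ be the set of honest seats. Since $|I|>k/2$, we have $|I|\ge d+1$, and there are at most $d$ other seats. We draw all honest strings and polynomials of the call in advance.

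For a pair of seats in $I$, generate the two strings of a key call as an unordered pair, together with an independent fair bit saying who gets the smaller one. Unless there is an accident, this bit is the key bit. Each honest agent enters each call with at most one post, so the multiset of initial sets does not depend on these bits. By Lemma~\ref{lem:anon} and induction on the calls, the keys inside $I$ are independent and uniform given the records of the key stage. For a pair with exactly one seat in $I$, the keys computed by the honest holder are functions of these records.

Now consider the list of all honest posts of the dealing stage. Those addressed to $I$ are masked by independent uniform keys. The others reveal only the values of each $f_i$, $i\in I$, at no more than $d$ nonzero points. Hence the values $f_i(0)$, $i\in I$, remain independent and uniform given the earlier records and this list. By Lemma~\ref{lem:anon}, the records of the dealing stage depend on the private data only through this list. So the $f_i(0)$ are independent and uniform given $R$, the sequence of all records before the opening stage or up to an earlier stop.

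If the execution stops before the opening stage, set $\xi=\sum_{i\in I}f_i(0)$. Otherwise, for $j\in I$,
\[
\sigma_j=\sum_{i\in I}f_i(e_j)+\delta_j .
\]
Here $\delta_j$ is the sum of the values decrypted from seats outside $I$, and it is a function of $R$. Fix $I_0\subseteq I$ of size $d+1$. Let $\lambda_j$, $j\in I_0$, be the Lagrange coefficients for evaluation at $0$ from the points $e_j$, and set
\[
\xi=\sum_{j\in I_0}\lambda_j\sigma_j=\sum_{i\in I}f_i(0)+\sum_{j\in I_0}\lambda_j\delta_j .
\]
In both cases $\xi$ is uniform given $R$. If the opening stage does not stop the execution, the accepted polynomial passes through $(e_j,\sigma_j)$ for all $j\in I_0$. Its value at $0$ is then $\xi$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that at most $\alpha n$ agents are faulty. Let $C$ be a coalition with $|C|\le(1/2-\eta)|\sA|$, and let $S$ be its set of colors. For every deviation from $\cP$ and every $\chi\ge0$,
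\begin{equation}\label{eq:main}
\Pr(\out\in S)-\chi\Pr(\out=\bot)\le\max\Bigl\{\rho(S),\frac1K-\chi\Bigr\}+\frac{2\Delta}{n}+2n^{-r}.
\end{equation}
In particular, for constant $\chi>0$ and $K\ge1/\chi$, protocol $\cP$ is an $\varepsilon$-$t$-strong equilibrium for $t=(1/2-\eta)|\sA|$ and $\varepsilon=O(\sqrt{\log n/n})$. If $\alpha=0$, this holds with $\varepsilon=O(n^{-r})$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:main} for $\chi=1$ implies it for larger $\chi$, so in proving it we assume $\chi\le1$. Put
\[
V=\max\Bigl\{\rho+\frac{2\Delta}{n},\ \frac1K-\chi\Bigr\}.
\]
We may assume $V<1$, since otherwise there is nothing to prove.

Call a protected ticket of an agent of $T$ a \emph{$T$-ticket}. Let $X$ be the number of $T$-tickets, and let $x(v)$ be their number in cell $v$. If the lottery starts without a stop, then
\begin{equation}\label{eq:room}
x(v)\le L\ \text{ for all } v,\qquad (1-V)N\le(1-\rho)n-\Delta\le X .
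\end{equation}

Fix a trial, and condition on a history before it in which the execution has not stopped. Let $v$ and $w$ be the cell and the claim at the end of step 2. If the execution stops during step 2, set $w=0$. To define the bits of $v$ and $J$ after a stop, use the variable $\xi$ of Lemma~\ref{lem:coin} for an interrupted \Coin, and new uniform bits for calls that are not reached.

\begin{claim}\label{cl:1}
$\E[x(v)]=X/M$ and $\E[w]\le N/M$.
\end{claim}

\noindent\emph{Proof (of Claim~\ref{cl:1}).}
By Lemma~\ref{lem:coin}, each block $s$ of $v$ is uniform given the past. So $v$ is uniform, which gives the equality. The numbers $w_s$ are fixed before the call of \Coin\ that draws $s$. They are nonnegative, and their sum is at most the current claim. The next claim is $w_s$ or $0$, so its conditional expectation is at most $2^{-j}$ times the current one. The block lengths $j$ add up to $D$. \hfill$\diamond$

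\medskip
Define the \emph{score} of the trial as
\[
Y=\begin{cases}
-\chi-V&\text{if the execution stops during the trial,}\\
-V&\text{if it does not, and a $T$-ticket wins,}\\
1-V&\text{if it does not, and another ticket wins,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{claim}\label{cl:2}
$\E[Y]\le0$.
\end{claim}

\noindent\emph{Proof (of Claim~\ref{cl:2}).}
Condition further on $v$, $w$ and the history up to the end of step 3. We show that the conditional expectation of $Y$ is at most
\begin{equation}\label{eq:score}
\frac{(1-V)w-x(v)}{KL}.
\end{equation}
If the execution has already stopped, then $Y=-\chi-V\le-1/K\le-x(v)/(KL)$, which is at most \eqref{eq:score}.

Otherwise the board contains all $x(v)$ $T$-tickets of the cell, and it has $y\le\min\{w,L\}$ tickets in all. By Lemma~\ref{lem:coin}, $J$ is uniform. A stop during step 4 gives the lowest possible score, so it can only decrease $Y$. The conditional expectation is therefore at most
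\[
\frac{(y-x(v))(1-V)-x(v)V}{KL}=\frac{(1-V)y-x(v)}{KL},
\]
which is again at most \eqref{eq:score}.

Averaging \eqref{eq:score} and using Claim~\ref{cl:1} and \eqref{eq:room}, we get
\[
\E[Y]\le\frac{(1-V)N-X}{MKL}\le0 .\tag*{$\diamond$}
\]

We now combine the trials. Let $Z'=-\chi$ if the execution stops before \textsc{Announcement} or no trial has a winner. Otherwise let $Z'=0$ if a $T$-ticket wins, and $Z'=1$ if another ticket wins. Give score $0$ to trials that are not reached. In every case $Z'-V$ is at most the sum of the scores. So $\E Z'\le V$ by Claim~\ref{cl:2}.

Let $Z=\mathbf 1[\out\in S]-\chi\mathbf 1[\out=\bot]$. In a good execution $Z\le Z'$, for two reasons. A stop, or a lottery without a winner, means that an honest agent aborts, so $\out=\bot$. If a $T$-ticket wins, its owner posts a color outside $S$ in $\Board(1)$, so it outputs that color or aborts. In any execution $Z\le Z'+2$. By Lemma~\ref{lem:good2}, $\E Z\le V+2n^{-r}$, which proves \eqref{eq:main}.

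Finally, let $\chi>0$ be any constant, let $K\ge1/\chi$, and put $\varepsilon_0=2\Delta/n+2n^{-r}$. Since $S$ is nonempty, \eqref{eq:main} gives
\[
\sum_{c\in S}\bigl(\Pr(\out=c)-\chi\Pr(\out=\bot)-\rho(c)\bigr)\le\varepsilon_0 .
\]
So some member of $C$, with color $c$, has expected utility at most $\rho(c)+\varepsilon_0$. By Theorem~\ref{thm:coop}, its expected utility without the deviation is at least $\rho(c)-(1+\chi)n^{-r}$.
\end{proof}

The proof assumes nothing about the values returned by \Count. It would remain valid if the coalition chose them.

\smallskip\noindent
\emph{Relation to the equilibrium notion of \cite{CGPS17}.}
That notion allows no additive gain. Instead, it lets one discard an event of probability $n^{-\Omega(1)}$ from the cooperative process and another from the deviating one. Our conclusion implies it, as follows. Put $p=\rho(c)$ for the member found above, and keep only the good cooperative executions. Its conditional utility there is $p$.

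If $p>1-\sqrt{\varepsilon_0}$, keep only those won by $c$, which raises this utility to $1$. Otherwise discard deviating executions won by $c$ of total probability $\sqrt{\varepsilon_0}$, or all of them if their probability is smaller. (Unused random bits let us split events.) The conditional utility of deviating is then at most
\[
\max\Bigl\{0,\ \frac{p+\varepsilon_0-\sqrt{\varepsilon_0}}{1-\sqrt{\varepsilon_0}}\Bigr\}\le p .
\]

\subsection{A variant that needs no penalty for failure}

For $\chi=0$, inequality \eqref{eq:main} still controls every coalition of the allowed size with $\rho(S)\ge1/K$. It does not deter a small coalition with rare colors, which has little to lose. Against small coalitions we use a different lottery. In it, a ticket can win only if it has been replicated while a random prefix was being revealed.

Let $2^{D'}$ be the largest power of two not exceeding $(1-\alpha)n/2$. Put $\theta=2^{D'}/(4n)$, so that $\theta>(1-\alpha)/16$. Protocol $\cQ$ is $\cP$ with the lottery replaced by at most $L$ trials of the following kind.

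\begin{enumerate}[leftmargin=*]
\item Each agent draws one fresh string, its ticket for this trial. Its \emph{bag} contains only this ticket. Let $v$ be empty.
\item Repeat $D'$ times:
\begin{enumerate}
\item Append to $v$ the first bit of a new \Coin. Delete from the bag all tickets that do not start with $v$.
\item Pull for $L$ rounds, answering with this pruned bag, even if it is empty. Then add the first answer received to the bag. Abort if there was no answer, if the answer has a ticket not starting with $v$, or if the bag exceeds $L$ tickets.
\end{enumerate}
\item Pull for $L$ rounds, answering with the final bag. For each ticket, count the rounds in which it is seen. Abort on seeing more than $L$ distinct tickets.
\item Post in $\Board(L)$ the tickets seen at least $3\theta L/4$ times. An agent aborts if the board has a ticket that it saw fewer than $\theta L/4$ times. If the board is nonempty, its smallest ticket wins.
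\end{enumerate}

\begin{theorem}\label{thm:small}
With at most $\alpha n$ faulty agents, $\cQ$ achieves fair consensus w.h.p.\ in $O(\log^4 n\log\log n)$ rounds, with messages and memory of $O(\log^2 n)$ bits. For every coalition of size $t$ with color set $S$, and every deviation,
\[
\Pr(\out\in S)\le\rho(S)+O(t\log^3 n/n).
\]
Hence, for every constant $\chi\ge0$, it is an $\varepsilon$-$t$-strong equilibrium with $\varepsilon=O(t\log^3 n/n)$.
\end{theorem}

\begin{proof}
The running time is dominated by $LD'$ calls of \Coin, each of $O(bL^2)$ rounds. Bags and tallies have at most $L$ entries of $O(L)$ bits.

\smallskip\noindent\emph{Cooperative setting.}
Up to negligible events, the committee, boards and coins work as in Lemma~\ref{lem:good}, and in step 2(b) each agent receives the bag of an independent uniform member of $\sA$. We analyze this process.

After $i$ repetitions, a bag draws on the tickets of at most $2^i$ agents, determined by the requests alone. Each of these tickets starts with $v$ independently with probability $2^{-i}$. So a bag exceeds $L$ tickets with negligible probability. The same holds for the total number of tickets with the final prefix, which is binomial with mean $a2^{-D'}=O(1)$.

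In step 3, each agent sees a ticket held by $fn$ agents $\mathrm{Bin}(L,f)$ times. Up to negligible events, a ticket is therefore posted if $f\ge\theta$, is not posted if $f<\theta/2$, and passes every agent's test if $f\ge\theta/2$. So nobody aborts during the trial, and it has a winner whenever some ticket reaches $\theta n$ bags.

Since $a2^{-D'}\ge2$, some ticket has the final prefix with probability at least $1-e^{-2}$. Condition on the tickets and coins, and fix such a ticket. Let $B_i$ be the number of bags containing it after $i$ repetitions. Then $B_0=1$ and $B_{i+1}=B_i+\mathrm{Bin}(a-B_i,B_i/a)$. Hence
\[
\E B_{i+1}=2\,\E B_i-\E [B_i^2]/a,\qquad \E [B_{i+1}^2]\le4\,\E [B_i^2]+\E B_i .
\]
It follows that $\E B_i\le2^i$ and $\E [B_i^2]\le\frac32\,4^i$, and then
\[
\frac{\E B_{D'}}{2^{D'}}\ge1-\frac34\sum_{i<D'}\frac{2^i}{a}\ge\frac12 .
\]
Thus $\E B_{D'}\ge2\theta n$. As $B_{D'}\le n$, we get $\Pr(B_{D'}\ge\theta n)\ge\theta$. So each trial succeeds with probability at least $\theta/2$, and $L$ trials all fail with negligible probability. Fairness follows by symmetry, as in Theorem~\ref{thm:coop}.

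\smallskip\noindent\emph{With a coalition.}
We may assume $t\le\min\{\theta n/16,(1/2-\eta)a\}$, since otherwise the bound is trivial. Replace accident 1 by the event that two honest tickets of a trial are equal. Lemmas~\ref{lem:good2}--\ref{lem:coin} still hold.

Call a ticket \emph{foreign} if no honest agent drew it in the current trial. Let $\Phi_i$ be the total number of copies of foreign tickets in honest bags after $i$ repetitions, or $0$ if the execution has stopped. Then $\Phi_0=0$. By Lemma~\ref{lem:coin}, each copy survives step 2(a) with probability at most $1/2$.

In step 2(b), an honest agent adds either the bag of the first honest agent that it contacts or an answer of the coalition. The first honest contact is uniform in $H$, so answers of the first kind at most double the expected number of copies. An answer of the second kind requires the agent's first request landing in $\sA$ to land in $C$. This has probability $t/a$, and such an answer adds at most $L$ tickets. Hence $\E\Phi_{i+1}\le\E\Phi_i+Lt$. By Markov's inequality,
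\[
\Pr(\Phi_{D'}>\theta n/16)\le\frac{16D'Lt}{\theta n}.
\]

If $\Phi_{D'}\le\theta n/16$, at most $\theta n/8$ agents can show a foreign ticket in step 3. Except with negligible probability, a fixed honest agent contacts them fewer than $\theta L/4$ times. It then aborts if any foreign ticket is on the board. Summing over the trials, a foreign ticket wins without a stop with probability $O(t\log^3 n/n)$.

For $u\in H$, let $E_u$ be the event that the ticket of $u$ wins without a stop. These events are disjoint. Honest agents do not read their colors before \textsc{Announcement}, and permuting them changes neither the coalition's view nor the stopping rule. So the events $E_u$ are equally likely, and each has probability at most $1/|H|$. On $E_u$ the outcome is $c_u$ or $\bot$. The agents $u\in H$ with $c_u\in S$ therefore contribute at most
\[
\frac{\rho(S)a-t}{a-t}\le\rho(S)
\]
to $\Pr(\out\in S)$. Accidents contribute at most $n^{-r}$. This proves the bound, and the equilibrium statement follows as in Theorem~\ref{thm:main}.
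\end{proof}

\subsection{Useful probability bounds}

\begin{lemma}[Chernoff and Bernstein bounds]\label{lem:tails}
Let $X$ be a sum of independent Bernoulli variables.
\begin{enumerate}[leftmargin=*]
\item If $\E X\le\mu$ and $\delta>0$, then $\Pr(X\ge(1+\delta)\mu)\le e^{-\delta^2\mu/(2+\delta)}$.
\item If $\E X\ge\mu$ and $0<\delta<1$, then $\Pr(X\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$.
\end{enumerate}
If instead $X$ is a sum of at most $n$ independent geometric variables of mean at most $1/(1-\alpha)$, then $\Pr(|X-\E X|>x)\le2e^{-\Omega(x^2/n)}$ for $0<x\le n$. The hidden constant depends only on $\alpha$.
\end{lemma}

The last lemma is the standard rumor-spreading bound, restricted to a subset of the agents.

\begin{lemma}\label{lem:spread}
Let $\beta=(1-\alpha)/2$. Let $U$ be a set of at least $\beta n$ agents, each pulling in each of $L$ rounds. Except with negligible probability, information from any agent of $U$ can reach every agent of $U$ during these rounds, using only pulls inside $U$.
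\end{lemma}

\begin{proof}
Fix a source, and let $m$ be the number of informed agents. While $m\le|U|/2$, the number informed in the next round is binomial with mean $\mu\ge\beta m/2$. By the Paley--Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4+4\mu)\ge\beta/12$.

Each such round multiplies $m$ by at least $1+\beta/4$, so $O(\log n)$ of them give $m>|U|/2$. For large $\gamma$, Chernoff's bound shows that this happens within $L/2$ rounds, except with probability $e^{-\Omega(L)}$. After that, each remaining agent is informed with probability at least $\beta/2$ per round. A union bound over sources and targets completes the proof.
\end{proof}

\section{Conclusions}

Uniformly random contacts can take the place of identities in rational fair consensus. Waiting times limit the number of tickets, a random descent makes false counts unprofitable, and anonymity supplies the secrecy needed for a fair coin.

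Three questions remain open. The first is whether inverse-polynomial gain against all coalitions of linear size is possible for $\chi=0$, with polylogarithmic time and message size. The second is whether an honest majority is necessary. Our analysis needs it only for Lemma~\ref{lem:coin}. The third is whether an anonymous protocol can match the $O(\log n)$ rounds of \cite{CGPS17}.

\end{document}
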